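# Tight Locality Bounds for Distributed Line Search in Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Accelerated Dual Descent (ADD-$N$) direction is computed from $N$-hop information, but the distributed line search proposed for it ends with a minimum over the whole network. We ask how far information about a cost function must travel if the method is to take full steps on quadratic problems and never increase the dual function. Let $\kappa$ bound the factor by which the curvature of one edge cost can vary. When the spectrum of the network's random walk is bounded away from $-1$, the answer for node-dependent stepsizes is $\Theta(\sqrt N\log\kappa)$ hops. If nodes may correct the direction arbitrarily, the answer is the upper $\kappa^{-1/2}$ quantile of an $(N+1)$-step lazy random walk, up to an additive $O(\sqrt N)$. This is of order $\sqrt{N\log\kappa}$ until it saturates near $N$. Both bounds are attained by algorithms that satisfy the global Armijo inequality. Without the spectral condition, a line search for ADD-1 can require the full diameter of the network.

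## I. Introduction

Newton-type methods for network flow replace the inverse of the dual Hessian by a matrix that nodes can apply locally. In the ADD family [16], this matrix is a Neumann series cut off after the $N$th power. Zargham, Ribeiro and Jadbabaie [15] proposed a line search with the same information pattern, in which each node backtracks on an $N$-hop version of Armijo's rule. The nodes then adopt the smallest of their stepsizes. This last operation takes as many rounds as the diameter of the network, and it lets one badly behaved edge slow every node. It is natural to ask how much of this agreement is necessary.

Network-wide operations remain common in later work. The inexact Newton method of [8] computes a global maximum at each trial step, and the first-order backtracking methods of [1], [14] use global sums or extrema. For consensus optimization, [9], [4], [5] give adaptive first-order methods in which minima are taken over neighbors only. Their analyses rest on Lyapunov functions rather than on descent of the objective at each iteration, and in [5] the stepsizes still reach exact agreement after finitely many iterations. Communication lower bounds such as [13] concern the cost of solving the whole problem. We know of no earlier lower bound on the range of a stepsize rule.

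This paper determines that range for ADD-$N$, measuring locality in the spirit of [10]. We define the radius of a rule as the distance from which a node can learn about a cost function, and we give two algorithms (Section III). The first shows that neighboring stepsizes need only agree within a factor $1+c/\sqrt N$. Its radius is $O(\sqrt N\log\kappa)$, and we prove that no line search does better (Section IV-A). In particular, $N$ hops suffice for a line search only if $\log\kappa=O(\sqrt N)$. The second algorithm damps the gradient before the approximate inverse Hessian is applied. Its radius is smaller, and is optimal among all rules up to an additive $O(\sqrt N)$ (Section IV-B). An explicit example shows that the global minimum of [15] cannot be avoided on nearly bipartite networks (Section V).

Two tools are borrowed. Conjugation by exponential weights goes back to Combes and Thomas [6], and numerical ranges are a standard way to bound functions of sparse matrices [2]. The Chebyshev expansion of a power, with random walk probabilities as coefficients, is from Newman and Rivlin [12] and Carne [3].

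## II. Network Optimization

Let $A$ be the incidence matrix of a connected simple graph with oriented edges. Distances ignore the orientation. Given rates $b$ with $\mathbf 1'b=0$, we minimize $\sum_e\phi_e(x_e)$ subject to $Ax=b$. For an edge $e=(i,j)$ write $\Delta_eu=u_i-u_j$. Products of vectors are entrywise, and $\|v\|_G^2=v'Gv$ for a positive semidefinite matrix $G$.

### A. Dual Formulation

**Assumption 1.** Each $\phi_e$ is twice continuously differentiable on $\mathbb R$, and $0<\phi_e''(x)\le\kappa\,\phi_e''(\tilde x)$ for all $x,\tilde x$.

No comparison between different edges is required. The convex conjugate $\psi_e$ of $\phi_e$ satisfies the same assumption, and the dual problem is to minimize
$$q(\lambda)=\sum_e\psi_e(\Delta_e\lambda)-b'\lambda .$$
Fix the current iterate $\lambda$ and let $g=\nabla q(\lambda)$. The Hessian $H$ is the graph Laplacian with weights $w_e=\psi_e''(\Delta_e\lambda)$. For any step $u$,
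$$q(\lambda+u)-q(\lambda)=g'u+\sum_eE_e(\Delta_eu),\tag{1}$$
where $E_e(t)=\psi_e(\Delta_e\lambda+t)-\psi_e(\Delta_e\lambda)-t\psi_e'(\Delta_e\lambda)$. Each $E_e$ is convex, and $0\le E_e(t)\le\kappa w_et^2/2$.

### B. Accelerated Dual Descent

Let $D$ be the diagonal of $H$. Then $P=I-D^{-1}H$ is the transition matrix of the weighted random walk. Fix $N\ge1$ and put $T=N+1$. The ADD-$N$ direction is
$$d=-\bar Hg,\qquad \bar H=p(P)D^{-1},\qquad p(z)=1+z+\dots+z^{N}.$$

**Assumption 2.** The eigenvalues of $P$ are at least $-\rho$, for a fixed $\rho\in(0,1)$.

This is weaker than the bound on the second eigenvalue modulus used in [15], and it places no limit on the diameter. Under it $\bar H$ is positive definite. We write $F=\bar H^{-1}$, so that
$$-g'd=\|d\|_F^2=\|g\|_{\bar H}^2 .$$

Put $\nu=(1+\rho)/2$. Let $X_t$ be the walk on $\mathbb Z$ that starts at $0$, moves by $+1$ or $-1$ with probability $\nu/2$ each, and otherwise stays put. Write $X=X_T$ and define
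$$r^*=\min\{r\in\mathbb Z_{\ge0}:\ \Pr(X>r)\le\kappa^{-1/2}\}.$$

## III. Local Safeguards

A rule for choosing the step $u$ has *radius* $r$ if $u_i$ depends only on the graph, on $\lambda,b,g,H$, and on the costs of edges with an endpoint within $r$ hops of $i$. Thus only the cost functions are private, which makes lower bounds stronger.

We call the rule a *safeguard* if, on every problem satisfying Assumptions 1 and 2,

1. $q(\lambda+u)\le q(\lambda)$, and
2. $u=d$ whenever all costs are quadratic.

A safeguard is a *line search* if $u_i=\alpha_id_i$ with $\alpha_i\in[0,1]$. Let $R_{\rm ls}$ and $R_{\rm any}$ be the least radii of a line search and of an arbitrary safeguard, for given $N,\kappa,\rho$.

Our algorithms do more than the definition asks. Fix $\sigma\in(0,1-\nu)$. From now on $c$ and $C$ denote positive constants that depend only on $\rho$ and $\sigma$. Both algorithms guarantee
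$$q(\lambda+u)\le q(\lambda)+\sigma g'u,\qquad g'u\le\frac c\kappa\,g'd .\tag{2}$$
Up to the constant, this is the usual worst-case guarantee of centralized backtracking.

Choose $\epsilon\in(0,1)$ with $\nu(1+\epsilon)^3\le(1-\sigma)(1-\epsilon)$, and set
$$\gamma=\frac{\epsilon(1-\rho)}{30\sqrt T},\qquad K=\frac3{1-\rho}.$$

The first algorithm replaces the global minimum by a minimum that weakens with distance.

**Algorithm 1.**

1. Each edge $e=(i,j)$ sets $t_e=|d_i-d_j|+\gamma\max(|d_i|,|d_j|)$ and $a_e=1$. It halves $a_e$ until
$$\max\{E_e(a_et_e),E_e(-a_et_e)\}\le\tfrac{1+\epsilon}2\,a_ew_et_e^2 .$$
2. Each node sets $\alpha_i=\min_{e\ni i}a_e$.
3. For $\lceil\log(2\kappa)/\log(1+\gamma)\rceil$ rounds, each node replaces $\alpha_i$ by $\min\{\alpha_i,(1+\gamma)\min_{j\sim i}\alpha_j\}$.
4. Return $u=\alpha d$.

The second algorithm uses a shorter version of $\bar H$. Let $\mathcal C_j$ be the Chebyshev polynomial with $\mathcal C_j(\cos\theta)=\cos j\theta$. Let $m=r^*+k$, where $k$ is the least even integer with $k\ge C_1\sqrt T$ and the constant $C_1$ is fixed in Lemma 5. Define
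$$\tilde p(z)=\mathbb E\left[\frac{1-\mathcal C_{|X|}\big((z-1+\nu)/\nu\big)}{1-z}\,\mathbf 1_{\{|X|\le m\}}\right],\qquad\tilde H=\tilde p(P)D^{-1}.$$
This $\tilde p$ is a polynomial of degree at most $\min(m,N)$.

**Algorithm 2.**

1. Each node sets $U_i=|d_i|+\sum_j|\tilde H_{ij}g_j|$.
2. Edge $e=(i,j)$ is flagged unless $E_e(t)\le\frac{1+\epsilon}2w_et^2$ for all $|t|\le U_i+U_j$.
3. Let $Z$ be the set of endpoints of flagged edges. Each node sets $\chi_i=\min\{1,\gamma\operatorname{dist}(i,Z)\}$, with $\chi_i=1$ if $Z$ is empty.
4. Compute $v=d+\tilde H((1-\chi)g)$.
5. Return $u=(1-\beta)\chi v+\beta d$, where $\beta=\epsilon/(4\kappa)$.

Neither algorithm uses global knowledge of $g$ or $H$. The edge tests need them only on the neighborhoods that ADD-$N$ already uses, and the remaining steps are scalar exchanges between neighbors. An edge passes either test at once if $\psi_e''\le(1+\epsilon)w_e$ on the interval being tested. By continuity, both algorithms therefore return $d$ near an optimum.

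## IV. Analysis

We begin with three lemmas that serve both theorems. The first concerns cutoff functions. Define
$$W(v)=\sum_{e=(i,j)}w_e\big(|v_i-v_j|+2\gamma\max(|v_i|,|v_j|)\big)^2 .$$

**Lemma 1.** *For all $v$ we have $\|v\|_D^2\le T\|v\|_F^2$, $\ \|v\|_H^2\le2\nu\|v\|_F^2$, and*
$$\tfrac{1+\epsilon}2W(v)\le(1-\sigma)(1-\epsilon)\|v\|_F^2.\tag{3}$$
*If $0\le\chi_i\le1$ and $|\chi_i-\chi_j|\le\gamma$ on edges, then*
$$\|\chi v\|_H^2\le W(v),\qquad\|\chi v\|_F^2\le K\|v\|_F^2,\qquad\|\chi v\|_{\bar H}^2\le K\|v\|_{\bar H}^2 .\tag{4}$$

**Proof.** For $z\in[-\rho,1]$ we have $0<p(z)\le T$ and $(1-z)p(z)=1-z^T\le2\nu$. These give the first two claims. We also have
$$\frac1{p(z)}\le\frac{1-z+1/T}{1-\rho}.\tag{5}$$
For $z<0$ this follows from $1-z^T\ge1-\rho$. For $z\ge0$ it follows from $1/p=1-z+z^T/p$ and $p\ge Tz^T$.

Since $\sum_ew_e\max(v_i^2,v_j^2)\le\|v\|_D^2$, Minkowski's inequality gives
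$$W(v)^{1/2}\le\|v\|_H+2\gamma\|v\|_D\le\sqrt{2\nu}\,(1+\epsilon)\|v\|_F .$$
This proves (3), and also $W(v)\le2\|v\|_F^2$.

The first bound in (4) holds edge by edge. By (5),
$$(1-\rho)\|\chi v\|_F^2\le\|\chi v\|_H^2+\|\chi v\|_D^2/T\le3\|v\|_F^2,$$
which is the second. The third is its dual. ∎

The next lemma controls the tail of the walk. Let $\pi(x)=\Pr(X=x)$ and $\ell=2\lceil\sqrt T\rceil$.

**Lemma 2.** *For integers $x\ge0$ and even $k\ge0$,*
$$\pi(x+k)\le e^{-k(x+k)/(4T)}\pi(x).$$
*In particular, $\Pr(X>x+\ell)\le\frac12\Pr(X>x)$.*

**Proof.** Condition on the number $j\le T$ of nonzero moves. If $x+2$ is reachable, the ratio of its probability to that of $x$ is
$$\frac{j-x}{j+x+2}\le e^{-2(x+1)/(j+1)}\le e^{-(x+1)/T}.$$
Hence $\pi(x+2)\le e^{-(x+1)/T}\pi(x)$. Iterating gives the factor $e^{-k(2x+k)/(4T)}$, which proves the first claim. For $k=\ell$ the factor is at most $e^{-1}$, and summation proves the second. ∎

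Both lower bounds use the following *test networks*. Fix $M\ge2$ with $(1-\nu)/(M-1)\le\rho$. Arrange layers of $M$ nodes in a long ring, indexed by integers $x$ around $0$. Join the nodes of each layer to one another with weight $(1-\nu)/(M-1)$. Join all pairs in consecutive layers with weight $\nu/(2M)$.

Then $D=I$. On vectors that are constant on layers, $P$ acts as the walk $X_t$, with eigenvalues at least $1-2\nu=-\rho$. On vectors with zero layer sums, it acts as $-(1-\nu)/(M-1)$. So Assumption 2 holds.

Given $L\ge1$, call an edge *stiff* if both endpoints lie in layers $|x|\le L$. Stiff edges have $\psi_e=w_e\psi$, where
$$\psi(0)=\psi'(0)=0,\qquad\psi''(t)=\frac{1+\kappa t^2}{1+t^2}.$$
All other edges have $\psi_e(t)=w_et^2/2$. Assumption 1 holds, and $\psi(t)\ge\kappa t^2/4-B_\kappa$ for some constant $B_\kappa\ge0$.

Let $y$ be an odd, finitely supported sequence on $\mathbb Z$, and let $\Gamma>0$. Take $\lambda=0$ and $b_i=-\Gamma y_x$ on layer $x$. On a sufficiently long ring,
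$$g_i=\Gamma y_x,\qquad d_i=\Gamma\hat d_x,\qquad\hat d_x=-\sum_{t<T}\mathbb E\,y_{x+X_t}.$$

**Lemma 3.** *On a test network, a safeguard of radius $r$ returns $u_i=d_i$ in all layers $|x|>L+r$. Moreover, with $Y=\sum_{x=1}^L|y_x|$,*
$$\sum_{i\text{ in layers }|x|>L}g_iu_i+\sum_{e\text{ not stiff}}E_e(\Delta_eu)\le ML\Big(\frac{8Y^2\Gamma^2}{\kappa}+B_\kappa\Big).\tag{6}$$

**Proof.** Replacing $\psi$ by $t^2/2$ changes none of $\lambda,b,g,H$. Nodes in layers $|x|>L+r$ cannot distinguish the two problems, so they return $d_i$.

Let $\bar u_x$ be the mean of $u$ on layer $x$, and put $J_x=y_{x+1}+\dots+y_L$. Since $y$ is odd, $|J_x|\le Y$. Summation by parts shows that the layers $|x|\le L$ contribute
$$M\Gamma\sum_{x=-L}^{L-1}J_x(\bar u_{x+1}-\bar u_x)$$
to $g'u$. The edges between layers $x$ and $x+1$ have total weight $M\nu/2$. By Jensen's inequality they contribute at least
$$\tfrac{M\nu}2\big(\kappa(\bar u_{x+1}-\bar u_x)^2/4-B_\kappa\big)$$
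to (1). For every $t$ we have $\Gamma J_xt+\nu\kappa t^2/8\ge-4\Gamma^2Y^2/\kappa$, because $\nu\ge1/2$. Sum over the $2L$ values of $x$ and use $q(\lambda+u)\le q(\lambda)$. ∎

Thus the stiff region can supply only a decrease of order $1/\kappa$, whatever its nodes do. We will arrange for the distant nodes, which must take the full step, to cause a larger increase.

### A. Radius of a Line Search

The products $g_id_i$ can be positive, so unequal stepsizes may turn $d$ into an ascent direction. The following lemma rules this out when the stepsizes vary slowly.

Its proof uses the theorem of Crouzeix and Palencia [7]. For a matrix $G$ and a rational function $h$ with no poles on the numerical range $\{x^*Gx:\|x\|=1\}$, the norm $\|h(G)\|$ is at most $1+\sqrt2$ times the maximum of $|h|$ on that set.

**Lemma 4.** *Let $S=\operatorname{diag}(s)$, where $s_i>0$ and $|\log s_i-\log s_j|\le\gamma$ on edges. Then for all real $v$,*
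$$v'SFS^{-1}v\ge(1-\epsilon)\|v\|_F^2 .$$

**Proof.** The matrix $Q=D^{1/2}PD^{-1/2}$ is symmetric and entrywise nonnegative, with norm $1$. Put $Q_\tau=S^\tau QS^{-\tau}$ for $\tau\in\mathbb C$. Put $x=D^{1/2}v$ and $h(z)=z^T/p(z)$. Since $1/p=1-z+h$,
$$v'SFS^{-1}v=x'\big(I-Q_1+h(Q_1)\big)x .$$
The same expression with $Q_0=Q$ equals $\|v\|_F^2$.

Define $\eta>0$ by $\sinh^2\eta=(1-\rho)/(16T)$. Then $\eta^2\ge(1-\rho)/(17T)$ and $\gamma<\eta$. We first locate the numerical range of $Q_\tau$ for $|\tau|\le\eta/\gamma$. The imaginary part of $\tau$ acts by a unitary similarity, so we may take $\tau$ real.

The Hermitian part of $e^{\mathrm i\theta}Q_\tau$ has entries $Q_{ij}\cosh(\delta_{ij}+\mathrm i\theta)$, where $\delta_{ij}=\tau\log(s_i/s_j)$ has modulus at most $\eta$ on edges. Its norm is therefore at most $(\cos^2\theta+\sinh^2\eta)^{1/2}$. This is the support function of the ellipse with semiaxes $\cosh\eta$ and $\sinh\eta$. For $\theta=0$, the Hermitian part is also within $\cosh\eta-1\le(1-\rho)/2$ of $Q$ in norm. So each point $z$ of the numerical range satisfies
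$$z=\cosh(a+\mathrm i\theta)\ \text{ for some }0\le a\le\eta\text{ and real }\theta,\qquad|1+z|\ge(1-\rho)/2 .$$

We claim that at every such point
$$|h(z)|\le\frac8{(1-\rho)T}.\tag{7}$$
If $|1-z|\le1/(2T)$, then $|z^t-1|<2/3$ for $0\le t\le T$. Hence $|p(z)|\ge T/3$ and $|h(z)|\le5/T$.

Otherwise $|1-z^2|\ge4\sinh^2\eta$. The identity $1-|z|^2=|1-z^2|-2\sinh^2a$ then gives $1-|z|\ge(1-\rho)|1-z|/8$. Since $1-|z|^T\ge T|z|^T(1-|z|)$, we obtain
$$|h(z)|=\frac{|1-z|\,|z|^T}{|1-z^T|}\le\frac{|1-z|}{T(1-|z|)},$$
and (7) follows.

The function $\Phi(\tau)=x'h(Q_\tau)x=x'S^\tau h(Q)S^{-\tau}x$ is entire. It is even because $h(Q)$ is symmetric. By (7) and [7],
$$|\Phi(\tau)-\Phi(0)|\le\frac{40\|x\|^2}{(1-\rho)T}\qquad\text{for }|\tau|\le\eta/\gamma .$$
This difference has a double zero at $0$, so Schwarz's lemma gives
$$|\Phi(1)-\Phi(0)|\le\frac{40\|x\|^2}{(1-\rho)T}\cdot\frac{\gamma^2}{\eta^2}\le\frac{680\gamma^2}{(1-\rho)^2}\|x\|^2 .$$
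Also $|x'(Q_1-Q)x|\le(\cosh\gamma-1)\|x\|^2\le\gamma^2\|x\|^2$. By Lemma 1, $\|x\|^2\le T\|v\|_F^2$. The two errors therefore total at most $\frac{681}{900}\epsilon^2\|v\|_F^2$. ∎

**Theorem 1.** *Algorithm 1 is a line search that satisfies (2). There is an absolute constant $\kappa_0$ such that, for all $N\ge1$ and $\kappa>\kappa_0$,*
$$c\sqrt N\log\kappa\ \le\ R_{\rm ls}\ \le\ C\sqrt N\log\kappa .$$

**Proof of the upper bound.** The edge test passes once $a_e\le1/\kappa$, so $a_e\ge1/(2\kappa)$. For a quadratic cost it passes with $a_e=1$.

Let $\alpha^0$ be the vector formed in step 2. Step 3 produces
$$\alpha_i=\min_j(1+\gamma)^{\operatorname{dist}(i,j)}\alpha_j^0 ,$$
because the nodes it does not reach would contribute terms of size at least $1$. Neighboring stepsizes thus differ by a factor of at most $1+\gamma$. The radius is at most the number of rounds, which is at most $C\sqrt N\log(2\kappa)$.

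Put $s_i=\sqrt{\alpha_i}$ and $v=Sd$. Since $g=-Fd$, Lemma 4 gives
$$-g'u=v'SFS^{-1}v\ge(1-\epsilon)\|v\|_F^2.\tag{8}$$
Consider an edge $e$ with endpoints $i,j$ and $\alpha_j\le\alpha_i$. Then $|\Delta_eu|\le\alpha_jt_e$ and $\alpha_j\le a_e$. Convexity and the edge test give
$$E_e(\Delta_eu)\le\tfrac{1+\epsilon}2w_e\alpha_jt_e^2 .$$
The identity $s_j(d_i-d_j)=v_i-v_j-(1-s_j/s_i)v_i$ shows that
$$s_jt_e\le|v_i-v_j|+2\gamma\max(|v_i|,|v_j|).$$
Summing over edges and using (3) and (8),
$$\sum_eE_e(\Delta_eu)\le\tfrac{1+\epsilon}2W(v)\le-(1-\sigma)g'u .$$
By (1), this is the first inequality in (2).

For the second, apply (4) with $\chi_i=(\min_js_j)/s_i$. Then $\chi v=(\min_js_j)\,d$, so $\|d\|_F^2\le2\kappa K\|v\|_F^2$. Combine this with (8). ∎

**Proof of the lower bound.** We construct a gradient for which $d$ points uphill at the nodes outside the stiff region, up to a negligible error.

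*Step 1: an uphill mode.* The equation $p(z)=-T$ has a root with $|z-1|=O(1/T)$. Indeed, $1+p(1+s/T)/T$ converges locally uniformly to $1+(e^s-1)/s$. The limit has a zero. Otherwise Hadamard's theorem would make it $e^{as+a'}$, whereas it tends to $1$ as $s\to-\infty$ and is not constant. Hurwitz's theorem gives the root for large $T$. For the finitely many other $T\ge2$, any root will do.

Write $z=1-\nu+\nu\cosh\xi$ with $\mu=\operatorname{Re}\xi\ge0$. Since $p>0$ on $[-\rho,1]$, we have $\mu>0$. Also
$$|\cosh\xi-1|=\cosh\mu-\cos(\operatorname{Im}\xi)\ge\mu^2/2,$$
so $\mu\le C_0/\sqrt T$ for an absolute constant $C_0$.

For $\omega\in\{1,\mathrm i\}$, let $f_x=\operatorname{Re}(\omega e^{-\xi x})$. Then $\sum_{t<T}\mathbb Ef_{x+X_t}=-Tf_x$ for all $x\in\mathbb Z$. Let $y$ be the odd sequence that equals $f$ on $x>0$.

For every $s\ge\mu$ and every $x$, we have $|y_x-f_x|\le2e^{-sx}$. For $t\le T$ we have $\mathbb Ee^{-sX_t}\le e^{Ts^2/2}$. Taking $s=x/T$ gives $|\hat d_x-Ty_x|\le2Te^{-x^2/(2T)}$ for $x\ge C_0\sqrt T$. Since $|y_x|\le1$,
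$$y_x\hat d_x\ge Ty_x^2-2Te^{-x^2/(2T)}\qquad(x\ge C_0\sqrt T).\tag{9}$$

*Step 2: comparison with the stiff region.* Suppose a line search has radius $r$. Choose an absolute $a_0\ge\max(1,C_0)$ such that $8e^{-a^2/2}\le ae^{-6C_0a}$ for all $a\ge a_0$. Put
$$L=\max\{r,\lceil a_0\sqrt T\rceil\},\qquad a=L/\sqrt T .$$

Apply Lemma 3 to a finite truncation of $y$. Drop the nonnegative terms $E_e$ in (6), and use $\alpha_i\in[0,1]$. Divide by $M\Gamma^2$ and let $\Gamma\to\infty$. Then remove the truncation, which is permitted because $y\mapsto\hat d$ is bounded on square-summable sequences. As $Y\le L$ and $y_x\hat d_x$ is even in $x$, we obtain
$$2\sum_{L<x\le2L}\min(0,y_x\hat d_x)+2\sum_{x>2L}y_x\hat d_x\le\frac{8L^3}\kappa.\tag{10}$$

The squares of the two choices of $f_x$ add up to $e^{-2\mu x}$. For one choice of $\omega$, therefore, $\sum_{x>2L}y_x^2\ge\frac L2e^{-6\mu L}$. Moreover $\sum_{x>L}e^{-x^2/(2T)}\le\sqrt Te^{-a^2/2}$. Substituting (9) into (10) and dividing by $T^{3/2}$ yields
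$$ae^{-6C_0a}-4e^{-a^2/2}\le8a^3/\kappa .\tag{11}$$
Hence $\kappa\le16a^2e^{6C_0a}$.

Let $\kappa_0$ be the value of this bound at $a=a_0+1$. If $\kappa>\kappa_0$, then $a>a_0+1$, which forces $L=r$. It follows that $r=a\sqrt T\ge c\sqrt T\log\kappa$. ∎

Theorem 1 shows that no fixed radius serves all $\kappa$, even for ADD-1 on networks of bounded degree. The obstruction does not depend on insisting upon unit steps. If a rule only promises $\alpha_i\ge\underline\alpha>0$ on quadratic problems, the first term of (11) is multiplied by $\underline\alpha$. The same lower bound follows, with constants that depend on $\underline\alpha$.

### B. Radius of an Arbitrary Safeguard

The uphill mode decays exponentially, on the scale of $\sqrt N$ hops. A rule that may leave the direction $d$ need not follow that mode. It is limited only by the Gaussian decay of $\bar H$, which the next lemma expresses as a relative error bound.

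**Lemma 5.** *If $C_1$ is sufficiently large in terms of $\rho$ and $\sigma$, then on $[-\rho,1]$*
$$0\le1-\frac{\tilde p}p\le\delta,\qquad\text{where }\delta^2=\frac{\epsilon^3}{2K\kappa}.$$

**Proof.** Write $z=1-\nu+\nu\cos\theta$. Then $z^T=\mathbb E\cos(X\theta)$, and so
$$p(z)-\tilde p(z)=\mathbb E\Big[\frac{1-\cos X\theta}{1-z}\,\mathbf 1_{\{|X|>m\}}\Big].$$
The fraction is nonnegative, and it is at most both $2/(1-z)$ and $X^2/\nu\le2X^2$. By (5) and the symmetry of $X$,
$$0\le1-\frac{\tilde p}p\le\frac4{1-\rho}\sum_{x>r^*}\Big(1+\frac{(x+k)^2}T\Big)\pi(x+k).$$
By Lemma 2, the sum is at most
$$\Pr(X>r^*)\sup_{a\ge C_1}(1+a^2)e^{-C_1a/4}.$$
The probability is at most $\kappa^{-1/2}$, and the supremum tends to $0$ as $C_1\to\infty$. ∎

**Theorem 2.** *Algorithm 2 is a safeguard that satisfies (2). For all $N\ge1$ and $\kappa\ge1$,*
$$r^*-8\lceil\sqrt{N+1}\,\rceil\ \le\ R_{\rm any}\ \le\ r^*+C\sqrt N .$$

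**Proof of the upper bound.** The radius is at most $m+\lceil1/\gamma\rceil\le r^*+C\sqrt N$. On a quadratic problem no edge is flagged, so $u=d$.

Consider the convex function
$$\Lambda(u)=(1-\sigma)g'u+\tfrac{1+\epsilon}2\|u\|_H^2 .$$
By Lemma 1, $\Lambda(d)\le-(1-\sigma)\epsilon\|d\|_F^2$.

Next write $v=-\bar H(\chi g)+\zeta$, where $\zeta=(\tilde H-\bar H)((1-\chi)g)$. Lemma 5, and (4) applied to $1-\chi$, give
$$\|\zeta\|_F^2\le\delta^2\|(1-\chi)g\|_{\bar H}^2\le\delta^2K\|d\|_F^2=2\beta\epsilon^2\|d\|_F^2 .$$
Since $\chi g=-F(v-\zeta)$, we have $g'(\chi v)=-\|v\|_F^2+\zeta'Fv$. By (3) and (4),
$$\frac{\Lambda(\chi v)}{1-\sigma}\le-\epsilon\|v\|_F^2+\|\zeta\|_F\|v\|_F\le\frac{\|\zeta\|_F^2}{4\epsilon}\le\frac{\beta\epsilon}2\|d\|_F^2 .$$
Convexity now yields
$$\Lambda(u)\le-\tfrac12(1-\sigma)\beta\epsilon\|d\|_F^2.\tag{12}$$

We have $|u_i|\le U_i$, so each unflagged edge satisfies $E_e(\Delta_eu)\le\frac{1+\epsilon}2w_e(\Delta_eu)^2$. On a flagged edge $\chi$ vanishes at both ends, so $\Delta_eu=\beta\Delta_ed$. The flagged edges therefore contribute at most
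$$\tfrac12\kappa\beta^2\|d\|_H^2\le\tfrac14\beta\epsilon\|d\|_F^2$$
to (1). Since $\sigma<1/2$, (12) gives
$$q(\lambda+u)-q(\lambda)-\sigma g'u\le\Lambda(u)+\tfrac14\beta\epsilon\|d\|_F^2\le0 .$$
Finally, $(1-\sigma)g'u\le\Lambda(u)$, so (12) also gives $g'u\le\frac{\epsilon^2}{8\kappa}g'd$. ∎

**Proof of the lower bound.** Use the test network with $L=\ell$, $\ y_\ell=1$, $\ y_{-\ell}=-1$, and $y_x=0$ elsewhere. Then $Y=1$, and $g$ vanishes outside the stiff region.

Put $G(x)=\sum_{t<T}\Pr(X_t=x)$, so that $\hat d_{\ell+x}=G(x+2\ell)-G(x)$. One step of the walk gives
$$\Pr(X_{t+1}>x)-\Pr(X_t>x)=\tfrac\nu2\big(\Pr(X_t=x)-\Pr(X_t=x+1)\big).$$
Summing over $t<T$, we find $G(x)-G(x+1)=\frac2\nu\Pr(X>x)$ for $x\ge0$. Hence
$$\hat d_{\ell+x+1}-\hat d_{\ell+x}=\tfrac2\nu\Pr(x<X\le x+2\ell).$$

Suppose a safeguard has radius $r$, and let $\vartheta=\Pr(X>r+\ell)$. For $r<x\le r+\ell$, the interval $(x,x+2\ell]$ contains $(r+\ell,r+2\ell]$. By Lemma 2, the difference above is then at least $\vartheta/\nu$.

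For these $\ell$ values of $x$, layers $\ell+x$ and $\ell+x+1$ take the full step. The edges between them contribute at least $M\Gamma^2\vartheta^2/4$ to the left side of (6), and all other terms there are nonnegative. Letting $\Gamma\to\infty$ gives $\ell\vartheta^2/4\le8\ell/\kappa$. Three more applications of Lemma 2 yield
$$\Pr(X>r+4\ell)\le\tfrac18\sqrt{32/\kappa}<\kappa^{-1/2}.$$
Thus $r^*\le r+4\ell$. ∎

Theorem 2 identifies the leading constant. The moderate deviation estimate $\log\Pr(X>r)\sim-r^2/(2\nu T)$ holds for $\sqrt T\ll r\ll T$. It gives
$$R_{\rm any}\sim\sqrt{\tfrac{1+\rho}2\,N\log\kappa}\qquad\text{when }\kappa\to\infty\text{ and }\log\kappa=o(N).$$
In this range, restricting the nodes to stepsizes costs a factor of order $\sqrt{\log\kappa}$. For every $\kappa$ we have $r^*\le N+1$, so $R_{\rm any}$ stays below $N+C\sqrt N$ while $R_{\rm ls}$ grows without bound.

Both theorems also apply when $D$ is twice the diagonal of $H$, a splitting of the kind used in Network Newton [11]. Then $P$ has nonnegative spectrum on every graph, and Assumption 2 is not needed. The proofs are unchanged with $\rho=0$, using a plain ring ($M=1$, weights $1/4$) as the test network.

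## V. A Numerical Example

For the original splitting, Assumption 2 cannot be dropped from Theorem 1. We show this by an exact computation with $N=1$ and $\kappa=9$.

Take the path $0,1,\dots,n$, with $n\ge4$ even. Give edge $(0,1)$ weight $1$ and the stiff function $\psi$. Give all other edges quadratic costs with weight $w=2(n-1)$. At $\lambda=0$, choose $b$ so that $g=\Gamma Dy$, where
$$y_0=2,\qquad y_x=(-1)^x\Big(1-\frac{x-1}w\Big)\quad(1\le x\le n).$$
On each edge $e=(x,x+1)$ we have $w_e(y_x+y_{x+1})=(-1)^x$. Summing over edges gives $\mathbf 1'g=0$, as required. Since $d=-\Gamma(I+P)y$, the direction vanishes at every interior node. At the two ends,
$$d_0=-\Gamma,\qquad g_0d_0=-2\Gamma^2,\qquad g_nd_n=\tfrac12\Gamma^2 .$$

If the radius is less than $n-1$, node $n$ does not see the stiff edge and takes the full step. For any stepsize $\alpha_0$ at node $0$,
$$q(\lambda+u)-q(\lambda)\ge\Gamma^2\big(\tfrac12-2\alpha_0+\tfrac94\alpha_0^2\big)-B_9\ge\tfrac1{18}\Gamma^2-B_9 .$$
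This is positive for large $\Gamma$.

By continuity, the conclusion survives the addition of a sufficiently light quadratic edge $(0,2)$. The graph is then not bipartite, and its diameter is $n-1$. On such networks a line search must reach across the whole diameter, as the minimum in [15] does.

The example also shows that the sum of $g_jd_j$ over a node's $N$-hop neighborhood can be positive, as it is at node $n$. The proof of Lemma 1 in [15] takes this sum to be nonpositive. None of our arguments relies on the analysis given there.

## VI. Conclusion

A line search for ADD-$N$ must carry information about the costs over $\Theta(\sqrt N\log\kappa)$ hops. An arbitrary safeguard must carry it over $r^*\pm O(\sqrt N)$ hops. Neither distance depends on the size of the network, and both can be attained while keeping Armijo's inequality and full steps near the optimum. The gap between them favors damping the gradient before the approximate inverse Hessian is applied.

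The algorithms use upper bounds on $\kappa$ and $\rho$, and their constants have not been tuned for practice. The lower bounds concern descent at every iteration, so they do not apply to nonmonotone methods. The leading constant in Theorem 1, and its dependence on $\rho$ as $\rho\to1$, remain open.

## References

[1] F. Atenas, M. N. Dao, and M. K. Tam, *A distributed proximal splitting method with linesearch for locally Lipschitz gradients*, arXiv:2410.15583, 2024.

[2] M. Benzi and P. Boito, *Decay properties for functions of matrices over C\*-algebras*, Linear Algebra Appl. **456** (2014), 174–198.

[3] T. K. Carne, *A transmutation formula for Markov chains*, Bull. Sci. Math. **109** (1985), 399–405.

[4] X. Chen, I. Kuruzov, and G. Scutari, *Adaptive decentralized composite optimization via three-operator splitting*, arXiv:2602.17545, 2026.

[5] X. Chen, I. Kuruzov, and G. Scutari, *A line-search-free method for adaptive decentralized optimization*, arXiv:2605.00711, 2026.

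[6] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. **34** (1973), 251–270.

[7] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl. **38** (2017), 649–655.

[8] D. Jakovetić, N. Krejić, and G. Malaspina, *Distributed inexact Newton method with adaptive step sizes*, arXiv:2305.13985, 2023.

[9] I. Kuruzov, G. Scutari, and A. Gasnikov, *Achieving linear convergence with parameter-free algorithms in decentralized optimization*, Proceedings of NeurIPS, 2024.

[10] N. Linial, *Locality in distributed graph algorithms*, SIAM J. Comput. **21** (1992), 193–201.

[11] A. Mokhtari, Q. Ling, and A. Ribeiro, *Network Newton distributed optimization methods*, IEEE Trans. Signal Process. **65** (2017), 146–161.

[12] D. J. Newman and T. J. Rivlin, *Approximation of monomials by lower degree polynomials*, Aequationes Math. **14** (1976), 451–455.

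[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, Proceedings of ICML, 2017.

[14] Q. Xu, N. S. Aybat, and M. Gürbüzbalaban, *An accelerated primal dual algorithm with backtracking for decentralized constrained optimization*, arXiv:2512.07085, 2025.

[15] M. Zargham, A. Ribeiro, and A. Jadbabaie, *A distributed line search for network optimization*, arXiv:1203.2808, 2012.

[16] M. Zargham, A. Ribeiro, A. Ozdaglar, and A. Jadbabaie, *Accelerated dual descent for network optimization*, Proceedings of ACC, 2011; arXiv:1104.1157.
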